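# Rounding the Basic SDP Relaxation of Sparse PCA within $O(\sqrt{\log k})$ in Walk-Summable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Principal Component Analysis (SPCA) asks for a $k$-sparse direction of maximum variance. Its best published approximation ratio is polynomial in $k$, and a logarithmic ratio was recently obtained under an assumption on the solution of the basic SDP relaxation. In this paper, we show that this relaxation has integrality gap $O(\sqrt{\log k})$ on every walk-summable Gaussian graphical model, and we give a polynomial-time randomized rounding. Nothing is assumed about the dimension, the spectrum, or the SDP solution. The gap is unbounded on this class, and no polylogarithmic bound survives once three-variable interactions are allowed. The rounding technique also improves known guarantees for two graph problems. If a set of volume $k$ has conductance $\phi$, we find a set of volume at most $(1+\delta)k$ and conductance $O_\delta(\sqrt\phi\log^{1/4}k)$. Given a $(1-\epsilon)$-satisfiable unique game with $N$ constraints over any alphabet, we satisfy a $1-O(\sqrt\epsilon\log^{1/4}N)$ fraction of the constraints.

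*Key words:* Sparse PCA, Semidefinite programming, Gaussian graphical models, Small-set expansion, Unique games

## 1 Introduction

Given a $d\times d$ covariance matrix $A$ and a positive integer $k$, the Sparse Principal Component Analysis problem is
$$\mathrm{OPT}_k(A):=\max\ x^\top Ax\quad\text{s.t. }\|x\|_2=1,\ \|x\|_0\le k.\tag{SPCA}$$
Its basic semidefinite relaxation [10] is
$$\mathrm{SDP}_k(A):=\max\ \operatorname{tr}(AW)\quad\text{s.t. }\operatorname{tr}W=1,\ \textstyle\sum_{i,j}|W_{ij}|\le k,\ W\succeq0.\tag{SPCA-SDP}$$

The best published approximation ratio for SPCA is $\min\{\sqrt k,d^{1/3}\}$, and the worst-case gap of SPCA-SDP exceeds every power of $\log d$ [6]. In experiments the relaxation does much better. To explain this, Del Pia and Zhou [11] gave a rounding with average ratio $O(\log d)$, provided that $k$ is not too small and the SDP solution satisfies $\sum_i\sqrt{W_{ii}}=O(\sqrt k)$. This is a condition on the output of the relaxation, and the input classes for which they establish it all have a rank-one optimum. Is there a broad class of *inputs* on which the relaxation is this strong, whatever its solution looks like?

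**Our contributions.** We show that a standard class of graphical models has this property, with a ratio below logarithmic.

For a symmetric matrix $\Theta$, define $\bar\Theta$ by $\bar\Theta_{ii}=\Theta_{ii}$ and $\bar\Theta_{ij}=-|\Theta_{ij}|$ for $i\ne j$. We call $\Theta$ *pairwise* if $\bar\Theta\succeq0$. Equivalently, $x^\top\Theta x$ is a sum of positive semidefinite forms in two variables each [5]. We call $A\succ0$ *walk-summable* if $A^{-1}$ is pairwise. This is the class of [19], with its boundary case included.

The class contains all totally positive ($\mathrm{MTP}_2$) Gaussian models, all Gaussian free fields, all tree models, and all models with a diagonally dominant precision matrix. It is closed under rescaling variables and under hiding variables.

*A dimension-free guarantee.* For every walk-summable $A$, we round any feasible solution of SPCA-SDP to a $k$-sparse vector with a loss of $O(\sqrt{\log k})$ (Theorem 1). To our knowledge, nothing better than the general polynomial ratio was known for this class. The loss cannot be made constant (Proposition 3), and two-variable forms cannot be replaced by three-variable forms (Proposition 4).

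*The near-one regime.* The same technique applies when the optimum is close to one and the goal is to control the deficit. It approximates the spectral profile of a graph within $O(\sqrt{\log k})$, up to a factor $1+\delta$ in volume (Theorem 5 and Corollary 6). It also finds good labelings of unique games with completeness $1-c/\sqrt{\log N}$ over arbitrary alphabets (Theorem 7). For polynomially small sets and polynomially large alphabets, the earlier polynomial-time algorithms require a deficit of order $1/\log N$.

**Organization of this paper.** Section 2 reviews related work. Section 3 presents the rounding algorithm, its guarantee, and its limits. Section 4 treats the near-one regime. The longer proofs are in Appendices A and B.

**Notation.** Put $\ell:=\lceil\log_2(2k)\rceil$ and $\operatorname{val}_A(S):=\lambda_{\max}(A_{S,S})$. For symmetric $M$, the matrix $M_+$ is $M$ with its negative eigenvalues replaced by zero, and $N_M(s)$ is the number of eigenvalues that are at least $s$. The symbol $\circ$ denotes the entrywise product.

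A *correlation matrix* is a positive semidefinite matrix $R$ with unit diagonal. Every $W\succeq0$ equals $ff^\top\circ R$ for $f_i=\sqrt{W_{ii}}$ and some such $R$, called the correlation matrix of $W$. If $f_i=0$, we take row $i$ of $R$ to be $e_i^\top$. We often use the following two facts.

- (Schur) If $X\preceq Y$, then $X\circ R\preceq Y\circ R$. For diagonal $Y$, the right side is $Y$.
- (Jensen) If $X\succeq0$, $\operatorname{tr}X=1$ and $\varphi$ is convex, then $\operatorname{tr}(\varphi(H)X)\ge\varphi(\operatorname{tr}(HX))$ for symmetric $H$.

Running times treat eigendecompositions, Gaussian samples and SDP solves as exact polynomial-time operations.

## 2 Related work

First, we discuss SPCA. Most analyses of SPCA-SDP assume a sparse leading eigenvector and a spectral gap, as in [1] and in the statistical model of [11]. Cifuentes and Li [9] bound the gap of a different relaxation for inputs close to low rank. Iakovidis and Pensia [14] handle arbitrary inputs by relaxing the sparsity: they return a $k^{O(L)}$-sparse vector with loss $k^{1/(2L)}$.

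Next, we discuss small-set expansion. Suppose a graph with $n$ vertices and $N$ edges has a set of volume $k$ and conductance $\phi$. With volume $O(k)$, known algorithms reach conductance $O(\sqrt{\phi\log(N/k)})$ [24], $O(\sqrt{\phi\log k})$ [16, 23], or $O(\phi\sqrt{\log n\log(N/k)})$ [3]. When $k=N^c$ with $0<c<1$, these bounds are all trivial for $\phi\gg1/\log N$.

For $(1-\epsilon)$-satisfiable unique games [15] with $q$ labels, known algorithms violate a fraction $O(\sqrt{\epsilon\log n})$ [25], $O(\epsilon\log n)$ [13], $O(\sqrt{\epsilon\log q})$ [7], or $O(\epsilon\sqrt{\log n\log q})$ [8] of the constraints. The algorithm of [2] tolerates constant $\epsilon$ in subexponential time. A polynomial-time guarantee independent of both $n$ and $q$ is ruled out by the Unique Games Conjecture, for which a proof was recently announced [22].

Finally, we identify the tools that we borrow. Obtaining sparse vectors from the heat kernel goes back to [2, 12, 21]. Reweighting by a Gaussian projection, at a cost logarithmic in the shrinkage of the support, is used in [4, 7, 17, 18, 24]. The eigenvalue count in Proposition 2 is a Birman–Schwinger argument, and the recursion in Theorem 7 follows [26]. The new step is to run the heat flow with generator $\Theta\circ R$, where $R$ is the correlation matrix that the Gaussian step will use afterwards. This lets the two methods be composed so that their losses add instead of multiplying.

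## 3 A rounding algorithm for SPCA

We begin with the informal idea. Suppose that the SDP value is $a\tau$ and that we fail to find $k$ indices of value above $\tau$. Then the heat flow of the precision matrix must spread a point mass over $k$ indices in time about $\tau\log k$. In that time, the directions responsible for the SDP value decay only by a factor $e^{-O(\log k/a)}$.

This exposes a set of size $ke^{O(\log k/a)}$ that retains a constant fraction of the SDP value. Gaussian reweighting shrinks it to size $k$ at a cost $O(\log k/a)$. Hence $a\lesssim\log k/a$.

Algorithm 1 outlines the procedure. Its remaining parameters are specified in Appendix A. Throughout, $C_1:=6\cdot10^5$.

**Algorithm 1** (Rounding SPCA-SDP)

*Input:* a walk-summable $A$, an integer $k$, and a feasible solution $W$ of SPCA-SDP.

Set $\lambda:=\operatorname{tr}(AW)/5$ and $\tau:=\lambda/(2\sqrt{C_1\ell})$. Call a set $S$ *good* if $|S|\le k$ and $\operatorname{val}_A(S)>\tau$. As soon as a good set appears, return a top eigenvector of $A_{S,S}$, padded with zeros.

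1. Sort the indices by decreasing $\sum_j|W_{ij}|$. Restrict $A$ to a prefix $T$ with $\operatorname{tr}(A_{T,T}-\lambda I)_+>\lambda|T|/k$.
2. Test the sets obtained by sorting the columns of $e^{-sA^{-1}}$, for $O(\ell)$ values of $s$.
3. Choose a level above which $A$ has many eigenvalues, cap the spectrum there, and delete the indices that carry little spectral mass. This yields a pairwise $\Theta$ and a correlation matrix $R$ of small norm.
4. Repeat the test with $\Theta\circ R$ in place of $A^{-1}$. This yields a vector $x$ and a set $U$ that is somewhat too large.
5. Draw $g\sim\mathcal N(0,R)$ and test the indices $i\in U$ with the largest $|x_i\sinh(\sqrt\beta g_i)|$. Repeat until a good set appears.

### 3.1 Approximation guarantee

**Theorem 1.** *Let $A$ be walk-summable and let $W$ be feasible to SPCA-SDP. In expected polynomial time, Algorithm 1 returns a $k$-sparse unit vector $z$ with*
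$$z^\top Az\ge\frac{\operatorname{tr}(AW)}{8000\sqrt\ell}.$$
*In particular, $\mathrm{OPT}_k(A)\le\mathrm{SDP}_k(A)\le8000\sqrt\ell\,\mathrm{OPT}_k(A)$.*

We have not optimized the constant, and the improvement over $\sqrt k$ is asymptotic.

**Remark.** The bound on the gap is stable under perturbation. Let $\Sigma$ be walk-summable, and suppose $\max_{i,j}|A_{ij}-\Sigma_{ij}|\le\mathrm{OPT}_k(\Sigma)/(2k)$. By Hölder's inequality, replacing $\Sigma$ by $A$ changes both optimal values by at most $\mathrm{OPT}_k(\Sigma)/2$. The gap for $A$ is therefore also $O(\sqrt\ell)$. With high probability, this covers the empirical covariance of $\Omega(k^2\log d)$ Gaussian samples. The rounding itself needs a walk-summable input.

### 3.2 A spectral bound on the SDP value

The following bound justifies step 1. It holds for all positive semidefinite inputs.

**Proposition 2.** *Let $A\succeq0$, let $W$ be feasible to SPCA-SDP, and put $r_i:=\sum_j|W_{ij}|$ and $T_u:=\{i:r_i>u\}$. For every $\lambda>0$,*
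$$\operatorname{tr}(AW)\le2\lambda+2\int_0^\infty\operatorname{tr}(A_{T_u,T_u}-\lambda I)_+\,du.$$
*Consequently, if $\operatorname{tr}(AW)>4\lambda$, then some $T=T_u$ satisfies $\operatorname{tr}(A_{T,T}-\lambda I)_+>\lambda|T|/k$.*

*Proof.* Delete the indices with $r_i=0$ and let $D:=\operatorname{Diag}(r)$. The matrix $D-W$ is diagonally dominant, so $0\preceq W\preceq D$. With $H:=D^{1/2}(A-2\lambda I)D^{1/2}$, it follows that
$$\operatorname{tr}(AW)-2\lambda\le\operatorname{tr}H_+=\int_0^\infty N_H(s)\,ds.$$

Fix $s>0$. Put $\omega(u):=u/(2\lambda u+s)$ and $\Omega:=\operatorname{Diag}(\omega(r_i))$. Then $H-sI$ is congruent to $\Omega^{1/2}A\Omega^{1/2}-I$.

Write $A_{ij}=b_i^\top b_j$, and define $G_u:=\sum_{i\in T_u}b_ib_i^\top$ and $E:=\int_0^\infty(G_u-\lambda I)_+\,du$. The matrix $\Omega^{1/2}A\Omega^{1/2}$ has the same nonzero eigenvalues as
$$\sum_i\omega(r_i)b_ib_i^\top=\int_0^\infty\omega'(u)G_u\,du\preceq\frac12I+\frac1sE.$$
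Here we used $G_u\preceq\lambda I+(G_u-\lambda I)_+$, $\int\omega'=1/(2\lambda)$, and $0\le\omega'\le1/s$.

Thus $N_H(s)\le N_E(s/2)$, and integrating gives $\operatorname{tr}H_+\le2\operatorname{tr}E$. The first claim follows because $G_u$ and $A_{T_u,T_u}$ have the same nonzero eigenvalues. The second follows from $\int_0^\infty|T_u|\,du\le k$. ∎

### 3.3 Limits of the guarantee

**Proposition 3.** *There are walk-summable instances with $k\to\infty$ and $\mathrm{SDP}_k/\mathrm{OPT}_k=\Omega(\log\log k)$.*

*Proof.* Index the coordinates by $\{\pm1\}^n$, so that $d=2^n$. Let $L$ be half the Laplacian of the hypercube, and take $A:=(I+L)^{-1}$ and $k:=\lceil d/\sqrt n\rceil$.

The matrix $W_{xy}:=x^\top y/(nd)$ is feasible, because the average of $|x^\top y|$ is at most $\sqrt n$. Its range consists of linear functions, on which $L$ acts as the identity. So $\operatorname{tr}(AW)=1/2$.

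For a $k$-sparse unit vector $z$, the hypercontractive inequality [20, Chapter 9] and Hölder's inequality give $z^\top e^{-tL}z\le(k/d)^{(1-\rho)/(1+\rho)}$, where $\rho=e^{-t}$. Hence
$$z^\top Az=\int_0^\infty e^{-t}z^\top e^{-tL}z\,dt\le\int_0^1(k/d)^{(1-\rho)/2}\,d\rho\le\frac2{\log(d/k)}=O\Big(\frac1{\log n}\Big).\qquad∎$$

We do not know where the worst gap on this class lies between $\log\log k$ and $\sqrt{\log k}$. The next proposition shows that the pairwise structure is essential.

**Proposition 4.** *For each $k$, the supremum of $\mathrm{SDP}_k/\mathrm{OPT}_k$ over all nonzero $A\succeq0$ equals its supremum over those $A\succ0$ for which $x^\top A^{-1}x$ is a sum of positive semidefinite forms in three variables each.*

*Proof.* Write $A=BB^\top$ with $B$ square, and let $g_j,\zeta_{ij}$ be independent standard Gaussians. Put $s_{i0}:=0$ and $s_{ij}:=s_{i,j-1}+B_{ij}g_j+\epsilon\zeta_{ij}$ for $i,j\in[d]$. The precision form of the vector $(g,s)$ is
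$$\sum_jg_j^2+\epsilon^{-2}\sum_{i,j}(s_{ij}-s_{i,j-1}-B_{ij}g_j)^2.$$
Multiply every coordinate other than the $s_{id}$ by $\epsilon$. Each square still involves at most three variables, and the covariance tends to $A\oplus0$ as $\epsilon\to0$. Both optimal values are continuous in the input. Padding with zeros preserves $\mathrm{OPT}_k$ and does not decrease $\mathrm{SDP}_k$. ∎

By the gap $\exp\exp(\Omega(\sqrt{\log\log d}))$ of [6], this supremum is not bounded by any power of $\log k$.

## 4 The near-one regime

In this section, we minimize a pairwise form over sparse vectors. The first result allows a weighted notion of sparsity.

**Theorem 5.** *Fix $\delta>0$. Let $\Theta$ be symmetric, and let $h\in\mathbb R^d$ satisfy $h\ge1$ and $\bar\Theta h\ge0$ entrywise. Write $\operatorname{vol}(x):=\sum_{i:x_i\ne0}h_i^2$. Suppose we are given $k$ and $\eta>0$ such that some unit vector $x^*$ has $\operatorname{vol}(x^*)\le k$ and $(x^*)^\top\Theta x^*\le\eta$. Then, in expected time polynomial in $d$ and $k$, one can find a unit vector $z$ with*
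$$\operatorname{vol}(z)\le(1+\delta)k,\qquad z^\top\Theta z=O_\delta(\eta\sqrt\ell).$$

In a graph, the volume of a set is the sum of its degrees, and its conductance is the number of edges leaving it divided by its volume. When $\Theta$ is the normalized Laplacian and $h_i^2$ is the degree of $i$, the best value of $\eta$ is the spectral profile at $k$ [12].

**Corollary 6.** *Fix $\delta>0$. The following tasks can be performed in expected polynomial time.*

1. *Given $A\succeq0$ with $\sum_j|A_{ij}|\le1$ for all $i$, and $\eta>0$ with $\mathrm{OPT}_k(A)\ge1-\eta$, find a $(1+\delta)k$-sparse unit vector of value $1-O_\delta(\eta\sqrt\ell)$.*
2. *Given $\phi>0$ and a graph containing a set of volume at most $k$ and conductance at most $\phi$, find a set of volume at most $(1+\delta)k$ and conductance $O_\delta(\sqrt\phi\,\ell^{1/4})$.*

A *unique game* is a loopless multigraph with a permutation $\pi_e$ of $[q]$ for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. Here the sparsity constraint is local, with one nonzero coordinate per vertex.

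**Theorem 7.** *Suppose that a unique game with $N\ge2$ edges has a labeling violating at most $\epsilon N$ of them. In expected time polynomial in $N$ and $q$, one can find a labeling violating $O(\sqrt\epsilon\,\log^{1/4}N)\cdot N$ edges. The hidden constant is absolute.*

## A Proofs in Section 3

### A.1 Preliminary lemmas

**Lemma 8.** *Let $\Theta$ be pairwise and let $R$ be a correlation matrix.*

*(a) Let $R'$ be a correlation matrix and $c\ge1$, with $1-\sigma R'_{ij}\le c(1-\sigma R_{ij})$ for all $i,j$ and $\sigma=\pm1$. Then $\Theta\circ R'\preceq c\,\Theta\circ R$. In particular, if $R$ is the correlation matrix of $W$, then*
$$\operatorname{tr}\big((\Theta\circ R)(W\circ R)\big)\le3\operatorname{tr}(\Theta W).\tag{1}$$

*(b) The matrices $\Theta\circ R$ and $\Theta+cI$, for $c\ge0$, are pairwise. Principal submatrices of walk-summable matrices are walk-summable.*

*(c) There is a vector $h>0$ with $\bar\Theta h\ge0$. For every such $h$ and every $t\ge0$, we have $|e^{-t(\Theta\circ R)}|\le e^{-t\bar\Theta}$ and $e^{-t\bar\Theta}h\le h$ entrywise.*

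*Proof.* (a) With $\sigma_{ij}:=-\operatorname{sign}(\Theta_{ij}x_ix_j)$,
$$x^\top(\Theta\circ R)x=|x|^\top\bar\Theta|x|+\sum_{i\ne j}|\Theta_{ij}x_ix_j|(1-\sigma_{ij}R_{ij}).$$
All terms are nonnegative, which gives the first claim. For (1), take $R'=R\circ R\circ R$, use $1-s^3\le3(1-s)$ on $[-1,1]$, and evaluate both forms at $x_i=\sqrt{W_{ii}}$.

(b) Suppose that a symmetric $M$ has nonpositive off-diagonal entries and is entrywise at least some $M'\succeq0$. Then $x^\top Mx\ge|x|^\top M|x|\ge|x|^\top M'|x|\ge0$. This proves the first claim.

Deleting index $v$ from $A=\Theta^{-1}$ changes the inverse to $\Theta'_{ij}=\Theta_{ij}-\Theta_{iv}\Theta_{vj}/\Theta_{vv}$. The matrix $\overline{\Theta'}$ is entrywise at least the corresponding Schur complement of $\bar\Theta$, so the same observation applies.

(c) Let $c:=\max_i\Theta_{ii}$. Perron vectors of the irreducible blocks of $cI-\bar\Theta$ give $h$. The first bound follows from $|cI-\Theta\circ R|\le cI-\bar\Theta$ and the exponential series. For the second, the derivative of $e^{-t\bar\Theta}h$ is $-e^{-t\bar\Theta}\bar\Theta h\le0$. ∎

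**Lemma 9.** *Let $A\succ0$ and $\Theta=A^{-1}$.*

*(a) We have $\operatorname{val}_A(S)=\max_{y\ne0}\|y_S\|_2^2/y^\top\Theta y$. Hence $\operatorname{val}_A$ is subadditive, and $\operatorname{val}_{(\Theta\circ R)^{-1}}\le\operatorname{val}_A$ for every correlation matrix $R$.*

*(b) Sort the entries of a vector $z$ by decreasing magnitude, and cut the indices into consecutive blocks $B_1,B_2,\dots$ of size $m$, the last possibly smaller. Then $\|z_{B_1}\|_2^2\ge\|z\|_2^2-\|z\|_1^2/(4m)$. If $\operatorname{val}_A(B_i)\le\tau$ for all $i$, then*
$$z^\top Az\le2\tau\big(\|z\|_2^2+\|z\|_1^2/m\big).$$

*Proof.* (a) Let $P_S$ be the coordinate projection onto $S$. Then $\operatorname{val}_A(S)=\lambda_{\max}(A^{1/2}P_SA^{1/2})$, which is the least $\tau$ with $P_S\preceq\tau\Theta$. This proves the formula and subadditivity. The last claim follows from (Schur).

(b) Entries outside $B_1$ have magnitude at most $\|z_{B_1}\|_1/m$. Their squares therefore sum to at most $\|z_{B_1}\|_1(\|z\|_1-\|z_{B_1}\|_1)/m\le\|z\|_1^2/(4m)$. Similarly $\|z_{B_{i+1}}\|_2\le\|z_{B_i}\|_1/\sqrt m$, so
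$$\sqrt{z^\top Az}\le\sqrt\tau\sum_i\|z_{B_i}\|_2\le\sqrt\tau\big(\|z\|_2+\|z\|_1/\sqrt m\big).\qquad∎$$

**Lemma 10** (Gaussian reweighting). *Let $R$ be a correlation matrix, $\beta\ge1$, and $g\sim\mathcal N(0,R)$. Given $x$, define $y_i:=x_i\sinh(\sqrt\beta g_i)/\sqrt{e^\beta\sinh\beta}$.*

*(a) We have $\mathbb E\,yy^\top=xx^\top\circ R'$, where $R'$ is a correlation matrix with $1-\sigma R'_{ij}\le2\beta(1-\sigma R_{ij})$ for $\sigma=\pm1$. Hence $\mathbb E\,y^\top\Theta y\le2\beta\,x^\top(\Theta\circ R)x$ for every pairwise $\Theta$.*

*(b) We have $\mathbb E|y_iy_j|\le|x_ix_j|(R_{ij}^2+1/\sinh\beta)$.*

*(c) Let $\omega_i\ge0$. If a random variable $Y\le\sum_i\omega_iy_i^2$ has $\mathbb EY\ge c\sum_i\omega_ix_i^2>0$, then $\mathbb P(Y>0)\ge c^2e^{-4\beta}$.*

*Proof.* The addition formulas and the Gaussian moment generating function give
$$\mathbb E\sinh(\sqrt\beta g_i)\sinh(\sqrt\beta g_j)=e^\beta\sinh(\beta R_{ij}),$$
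and the same identity with $\cosh$ throughout. Thus $R'_{ij}=\sinh(\beta R_{ij})/\sinh\beta$. On $[-1,1]$, the odd function $\sinh(\beta s)/\sinh\beta$ has slope at most $\beta\coth\beta\le2\beta$. Together with Lemma 8(a), this proves (a).

Part (b) follows from $|\sinh|\le\cosh$ and $\cosh(\beta s)\le1+s^2(\cosh\beta-1)\le1+s^2\sinh\beta$ for $|s|\le1$.

For (c), the bounds $\sinh^4u\le\cosh(4u)/8$ and $\sinh\beta\ge0.4e^\beta$ give $\mathbb Ey_i^4\le e^{4\beta}x_i^4$. By the Cauchy–Schwarz and Minkowski inequalities,
$$\mathbb EY\le\mathbb E\Big[\mathbf 1_{Y>0}\sum_i\omega_iy_i^2\Big]\le\sqrt{\mathbb P(Y>0)}\;e^{2\beta}\sum_i\omega_ix_i^2.\qquad∎$$

### A.2 The heat test

For an $n\times n$ matrix $A\succ0$, define
$$F_A(t):=\frac1n\operatorname{tr}\big(Ae^{-tA^{-1}}\big).$$
The next lemma shows that either $F_A$ decays quickly, or we can find a small set of large value.

**Lemma 11.** *Let $A$ be walk-summable, let $m,j$ be positive integers, and let $\tau>0$ and $t\ge0$. In time polynomial in $n$ and $j$, one can either find $S$ with $|S|\le m$ and $\operatorname{val}_A(S)>\tau$, or conclude that*
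$$F_A(t+4\tau j)\le2^{-j}F_A(t)+8\tau/m.\tag{2}$$

*Proof.* Let $\Theta=A^{-1}$, take $h$ from Lemma 8(c), and order the indices so that $h$ is nondecreasing. Fix $s\ge0$ and let $P:=e^{-s\Theta/2}$. Write $P=Z+Z^\top$ with $Z$ lower triangular, so that $\|Z\|_F^2\le\|P\|_F^2/2$.

By the ordering and Lemma 8(c), applied with the all-ones matrix $R$, column $z_v$ of $Z$ satisfies
$$\|z_v\|_1\le\sum_i\frac{h_i}{h_v}|P_{iv}|\le1.$$
Since $A$ and $P$ commute, Cauchy–Schwarz gives
$$nF_A(s)=\operatorname{tr}(PAP)=2\operatorname{tr}(Z^\top AP)\le2\sqrt{\operatorname{tr}(Z^\top AZ)}\sqrt{nF_A(s)}.$$

Test the blocks of Lemma 9(b) for every column $z_v$. If none has value above $\tau$, then
$$F_A(s)\le\frac4n\sum_vz_v^\top Az_v\le\frac{4\tau}n\|P\|_F^2+\frac{8\tau}m=-4\tau F_A'(s)+\frac{8\tau}m.$$
Run this test at $s=t+4\tau i$ for $i=1,\dots,j$. Convexity gives $-4\tau F_A'(s)\le F_A(s-4\tau)-F_A(s)$. Hence $F_A(s)\le F_A(s-4\tau)/2+4\tau/m$, and iterating proves (2). ∎

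Put $t_0:=4\tau\ell$. If no singleton has value above $\tau$, then $F_A(0)\le\tau$. So Lemma 11 with $(m,j,t)=(k,\ell,0)$ shows that we can either find a set of at most $k$ indices with value above $\tau$, or conclude that
$$F_A(t_0)\le9\tau/k.\tag{3}$$

### A.3 From many large eigenvalues to a good set

The next proposition covers steps 3–5 of Algorithm 1.

**Proposition 12.** *Let $A$ be an $n\times n$ walk-summable matrix, $\tau>0$, and $0<a\le4\ell$. Let $\kappa$ be a positive integer with $\kappa\le a^2/(C_1\ell)$. If $N_A(a\tau)\ge n/(\kappa k)$, then a set $S$ with $|S|\le k$ and $\operatorname{val}_A(S)>\tau$ can be found in expected polynomial time.*

*Proof.* Put $\Lambda:=a\tau$, $K:=\kappa k$, and $\xi:=12t_0/\Lambda=48\ell/a$. The hypotheses imply $\kappa\le a$ and $a\ge\sqrt{C_1\ell}$. Therefore
$$\tau/k\le\Lambda/K,\qquad12\le\xi\le\sqrt\ell/16.$$

**Passing to a core.** Let $A':=(A^{-1}+I/\Lambda)^{-1}$. This matrix is walk-summable, satisfies $A'\preceq A$ and $A'\preceq\Lambda I$, and has at least $n/K$ eigenvalues that are at least $\Lambda/2$. Define
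$$\Psi(T):=\operatorname{tr}\big(A'_{T,T}-\tfrac\Lambda4I\big)_+,\qquad\mu:=\frac\Lambda{4K}.$$
Then $\Psi([n])\ge\mu n$. Let $M(T)$ be $A'_{T,T}$ with all eigenvalues that are at most $\Lambda/4$ replaced by zero. We claim that
$$\Psi(T\setminus\{i\})\ge\Psi(T)-M(T)_{ii}\qquad(i\in T).$$

To see this, write $A'_{ij}=b_i^\top b_j$ and $G:=\sum_{j\in T}b_jb_j^\top$. Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue above $\Lambda/4$. Then
$$\Psi(T\setminus\{i\})\ge\operatorname{tr}\Big(\Pi\big(G-b_ib_i^\top-\tfrac\Lambda4I\big)\Big)=\Psi(T)-b_i^\top\Pi b_i,$$
and $b_i^\top\Pi b_i=M(T)_{ii}$ by the singular value decomposition.

Starting from $T=[n]$, repeatedly delete an index with $M(T)_{ii}<\mu$. Each deletion strictly increases $\Psi(T)-\mu|T|$, which is initially nonnegative and vanishes on the empty set. The process therefore stops at a nonempty $T$.

Let $M:=M(T)$, let $R$ be its correlation matrix, and let $\Theta:=(A'_{T,T})^{-1}$. By Lemma 8(b), $\Theta$ is pairwise. We have $M\preceq\Lambda I$ and $M_{ii}\ge\mu$, and the nonzero eigenvalues of $M$ exceed $\Lambda/4$. Hence
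$$R\preceq4K\,I,\qquad\operatorname{tr}(\Theta M)=\operatorname{rank}M\le\frac4\Lambda\operatorname{tr}M.\tag{4}$$

**A lower bound on the heat flow.** Let $\tilde A:=(\Theta\circ R)^{-1}$. It is walk-summable, and Lemma 9(a) gives $\operatorname{val}_{\tilde A}\le\operatorname{val}_{A'}\le\operatorname{val}_A$ on subsets of $T$.

The matrix $X:=M\circ R$ satisfies $0\preceq X\preceq\Lambda I$ and $\operatorname{tr}X=\operatorname{tr}M\ge\mu|T|$. By (1) and (4), $\operatorname{tr}((\Theta\circ R)X)\le12\operatorname{tr}X/\Lambda$. Applying (Jensen) to the positive, decreasing, convex function $\varphi(s)=e^{-ts}/s$ yields
$$F_{\tilde A}(t)\ge\frac{\operatorname{tr}(\varphi(\Theta\circ R)X)}{\Lambda|T|}\ge\frac\mu\Lambda\,\varphi(12/\Lambda)=\frac\Lambda{48K}e^{-12t/\Lambda}.\tag{5}$$

**Localization.** Apply (3) to $\tilde A$. If a set is found, we are done. Otherwise $F_{\tilde A}(t_0)\le9\tau/k\le9\Lambda/K$. Now apply Lemma 11 to $\tilde A$ at $t=t_0$, with threshold $\tau':=\Lambda/200$, $j:=\lceil4\xi\rceil$, and $m:=\lceil4Ke^{2\xi}\rceil$.

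Since $\xi\ge12$, we have $0.24j\le\xi$. By (5), the left side of (2) is at least $\Lambda e^{-2\xi}/(48K)$. The right side is at most
$$\frac{9\Lambda}K2^{-4\xi}+\frac{\Lambda e^{-2\xi}}{100K}\le\Big(\frac1{1000}+\frac1{100}\Big)\frac{\Lambda e^{-2\xi}}K.$$
So (2) fails, and we obtain $U\subseteq T$ with $|U|\le5Ke^{2\xi}$ and $\operatorname{val}_{\tilde A}(U)>\Lambda/200$. Lemma 9(a) then gives $x\in\mathbb R^T$ with
$$\|x_U\|_2=1,\qquad x^\top(\Theta\circ R)x\le200/\Lambda.$$

**Sampling.** Apply Lemma 10 to $x$ and $R$ with $\beta:=3\xi$, so that $\sinh\beta\ge|U|/K$. By (4) and (Schur), $R\circ R\preceq4K\,I$. Therefore
$$\mathbb E\|y_U\|_2^2=1,\qquad\mathbb E\|y_U\|_1^2\le4K+\frac{|U|}{\sinh\beta}\le5K,\qquad\mathbb E\,y^\top\Theta y\le\frac{1200\xi}\Lambda.$$
Let $Q$ index the $5K$ entries of $y_U$ of largest magnitude, or let $Q=U$ if $|U|<5K$. By Lemma 9(b), $\mathbb E\|y_Q\|_2^2\ge3/4$. Hence
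$$Y:=\|y_Q\|_2^2-\frac\Lambda{2400\xi}\,y^\top\Theta y$$
has mean at least $1/4$. By Lemma 10(c), $Y>0$ with probability at least $e^{-12\xi}/16\ge e^{-\sqrt\ell}/16$. We sample until this happens.

At that point, Lemma 9(a) gives $\operatorname{val}_A(Q)\ge\operatorname{val}_{A'}(Q)>\Lambda/(2400\xi)$. Split $Q$ into at most $5\kappa$ sets of size at most $k$. By subadditivity, one of them has value greater than
$$\frac\Lambda{12000\,\xi\kappa}=\frac{a^2\tau}{576000\,\ell\kappa}\ge\tau.\qquad∎$$

### A.4 Proof of Theorem 1

Put $a_0:=2\sqrt{C_1\ell}$, so that $\lambda=a_0\tau$ and $\tau=\operatorname{tr}(AW)/(5a_0)\ge\operatorname{tr}(AW)/(8000\sqrt\ell)$. It suffices to find a good set.

By Proposition 2 and Lemma 8(b), step 1 replaces $A$ by a walk-summable principal submatrix, of some order $n$, such that
$$\int_\lambda^\infty N_A(s)\,ds=\operatorname{tr}(A-\lambda I)_+>a_0\frac{\tau n}k.\tag{6}$$
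If step 2 finds no good set, then (3) holds. Each eigenvalue $s\ge t_0$ contributes at least $s/e$ to $nF_A(t_0)$, so
$$\int_{t_0}^\infty N_A(s)\,ds\le25\frac{\tau n}k.$$

Suppose that $N_A(a\tau)<2C_1\ell n/(a^2k)$ for all $a\in[a_0,4\ell]$, which holds vacuously if the interval is empty. Then the left side of (6) is at most
$$\Big(\frac{2C_1\ell}{a_0}+25\Big)\frac{\tau n}k=\Big(\frac{a_0}2+25\Big)\frac{\tau n}k\le a_0\frac{\tau n}k,$$
a contradiction.

Hence some $a\in[a_0,4\ell]$ has $N_A(a\tau)\ge2C_1\ell n/(a^2k)$. After increasing $a$, we may assume that $a\tau$ is an eigenvalue of $A$ or equals $t_0$, so $a$ can be found from the spectrum. The integer $\kappa:=\lfloor a^2/(C_1\ell)\rfloor$ is at least $a^2/(2C_1\ell)$. Thus $N_A(a\tau)\ge n/(\kappa k)$, and Proposition 12 produces a good set. ∎

## B Proofs in Section 4

### B.1 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Assume $\delta\le1$. We obtain volume $(1+7\delta)k$, and the claim follows by rescaling $\delta$. Expanding the squares shows that
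$$y^\top\Theta y=\sum_ih_i(\bar\Theta h)_i\Big(\frac{y_i}{h_i}\Big)^2+\sum_{i<j}|\Theta_{ij}|h_ih_j\Big(\frac{y_i}{h_i}+\operatorname{sign}(\Theta_{ij})\frac{y_j}{h_j}\Big)^2.\tag{7}$$
The same identity for $\bar\Theta$ shows that $\Theta$ is pairwise.

**The relaxation.** Compute $W\succeq0$ with
$$\operatorname{tr}W=1,\qquad\operatorname{tr}(\Theta W)\le\eta,\qquad W\preceq k\operatorname{Diag}(W_{ii}/h_i^2).$$
The matrix $x^*(x^*)^\top$ is feasible by Cauchy–Schwarz; see [9] for semidefinite descriptions of sparsity. Delete the indices with $W_{ii}=0$, which preserves $\bar\Theta h\ge0$. Let $R$ be the correlation matrix of $W$, and put $\tilde\Theta:=\Theta\circ R$. By (Schur),
$$W\circ R\preceq k\operatorname{Diag}(W_{ii}/h_i^2),\qquad R\circ R\preceq k\operatorname{Diag}(1/h_i^2).\tag{8}$$

**The heat flow.** Let $t:=\sqrt\ell/\eta$. By (1), (Jensen) and (8),
$$e^{-3\sqrt\ell}\le\operatorname{tr}\big(e^{-t\tilde\Theta}(W\circ R)\big)\le k\sum_vW_{vv}\frac{(e^{-t\tilde\Theta})_{vv}}{h_v^2}.$$
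For an index $v$, define
$$x(s):=e^{-s\tilde\Theta/2}e_v/h_v,\qquad Z(s):=\|x(s)\|_2^2,\qquad u(s):=-\log(kZ(s)).$$
Since $\operatorname{tr}W=1$, we can choose $v$ with $u(t)\le3\sqrt\ell$. Also $u(0)\ge-\log k\ge-\ell$, and $\|h\circ x(s)\|_1\le1$ by Lemma 8(c).

The function $Z$ is a nonnegative combination of exponentials, so $u$ is concave. Its derivative is $u'(s)=x(s)^\top\tilde\Theta x(s)/Z(s)$.

- If $u(t/2)\le0$, take $s=t/2$. Then $u'(s)\le2\ell/t=2\eta\sqrt\ell$.
- Otherwise take $s=t$. Then $u'(s)\le6\sqrt\ell/t=6\eta$.

In both cases, with $u_+:=\max\{u(s),0\}$, we have $u_+\le3\sqrt\ell$ and $u'(s)(1+u_+)\le24\eta\sqrt\ell$.

**Sampling.** Write $Z=Z(s)$, and apply Lemma 10 to $x(s)$ with $\beta:=u_++\log(3/\delta)$. Then $1/\sinh\beta\le\delta kZ$. Put $\eta':=48\log(3/\delta)\,\eta\sqrt\ell$. Using (8),
$$\mathbb E\|y\|_2^2=Z,\qquad\mathbb E\|h\circ y\|_1^2\le(1+\delta)kZ,\qquad\mathbb E\,y^\top\Theta y\le\eta'Z.$$
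It follows that
$$Y:=\|y\|_2^2-\frac{\|h\circ y\|_1^2}{(1+3\delta)k}-\frac\delta{4\eta'}\,y^\top\Theta y$$
has mean at least $\delta Z/4$. By Lemma 10(c), we obtain $Y>0$ after $e^{O_\delta(\sqrt\ell)}$ samples in expectation.

**Truncation.** Let $\theta:=\|y\|_2^2/((1+\delta)\|h\circ y\|_1)$ and $z_i:=\operatorname{sign}(y_i)\max\{|y_i|-\theta h_i,0\}$. Then
$$\operatorname{vol}(z)\le\|h\circ y\|_1/\theta\le(1+\delta)(1+3\delta)k\le(1+7\delta)k.$$
Moreover, $y^\top z\ge\|y\|_2^2-\theta\|h\circ y\|_1\ge\delta\|y\|_2^2/2$, so $\|z\|_2\ge\delta\|y\|_2/2$. Soft thresholding is odd and 1-Lipschitz, so (7) gives $z^\top\Theta z\le y^\top\Theta y$. Hence $z^\top\Theta z/\|z\|_2^2\le16\eta'/\delta^3$, and we return $z/\|z\|_2$. ∎

We recall the standard *Cheeger sweep*. Consider a multigraph with Laplacian $L$ and positive degrees $m_i$, and a nonzero vector $w$. By Cauchy–Schwarz,
$$\sum_{\text{edges }ij}|w_i^2-w_j^2|\le\sqrt{w^\top Lw}\,\sqrt{2\textstyle\sum_im_iw_i^2}.$$
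Integrating over $\theta\ge0$ shows that some nonempty set $\{i:w_i^2>\theta\}$ has conductance at most $\sqrt{2w^\top Lw/\sum_im_iw_i^2}$.

*Proof of Corollary 6.* For part 1, apply Theorem 5 with $\Theta=I-A$ and $h_i=1$. For part 2, discard isolated vertices and apply it to the normalized Laplacian with $h_i=\sqrt{m_i}$ and $\eta=\phi$. Then sweep the vector $w_i=z_i/h_i$. ∎

### B.2 Proof of Theorem 7

In this proof, $\ell:=\log(4N)$, $\alpha:=1/\sqrt\ell$, and $\gamma:=1-\alpha\in[0,1)$. Satisfiable games can be solved by propagating labels, so we assume $\epsilon N\ge1$ and $q\ge2$.

The *label-extended graph* has a vertex $(u,a)$ for each vertex $u$ and label $a$. It has an edge from $(u,a)$ to $(v,\pi_e(a))$ for each $e=(u,v)$ and each $a$. Let $\mathcal L$ be its Laplacian.

Minimize $\operatorname{tr}(\mathcal LW)$ over $W\succeq0$, requiring the $q\times q$ block of each vertex to be diagonal with trace one. Let $B$ be the maximum of $1$ and the optimal value. The indicator vector of a labeling pays $2$ per violated edge, so $B\le2\epsilon N$.

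**Claim.** *Consider an induced subgame with $N'\ge1$ edges and no isolated vertices, and put $\eta:=B/(2N')$. In expected polynomial time, one can label a nonempty vertex set $S$ so that, among the edges touching $S$, only an $O(\sqrt\eta\,\ell^{1/4})$ fraction leave $S$ or are violated.*

Given the claim, we fix these labels, delete $S$, label any isolated vertices arbitrarily, and repeat. A round that reduces the number of edges from $N'$ to $N''$ loses $O(\ell^{1/4}\sqrt{B/N'})\,(N'-N'')$ edges. The total loss is at most
$$O(\ell^{1/4}\sqrt B)\sum_{i=1}^Ni^{-1/2}=O(\sqrt\epsilon\,\ell^{1/4}N),$$
as required.

It remains to prove the claim. From now on, $\mathcal L$ and the degrees $m_u$ refer to the subgame, and $W$ is restricted to it. With $V:=\sum_um_u=2N'$, we have $\operatorname{tr}(\mathcal LW)\le\eta V$.

Write $W=ff^\top\circ R$. The diagonal blocks of $R$ are identity matrices, so Bessel's inequality gives
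$$\sum_af_{v,a}^2=1,\qquad\sum_aR_{(v,a),i}^2\le1\quad\text{for every vertex }v\text{ and index }i.\tag{9}$$

**Two heat flows.** Let $D$ be the degree matrix of the label-extended graph, and let $\Theta:=D^{-1/2}\mathcal LD^{-1/2}$. For a source $(v,a)$, define
$$y^{v,a}(s):=D^{-1/2}e^{-s(\Theta\circ R)}D^{-1/2}e_{v,a}.$$
This vector solves $Dy'=-(\mathcal L\circ R)y$.

Let $p(s)$ be the heat flow on the subgame's own graph, started at $e_v/m_v$. That is, $m_up_u'=-\sum_{\text{edges }uu'}(p_u-p_{u'})$. For $s>0$, it is positive on the component of $v$, and we restrict sums over $u$ to this component. We have $\sum_um_up_u=1$, so $p_u\le1$.

By Lemma 8(c), $|y^{v,a}|$ is dominated by the ordinary heat flow on the label-extended graph. Summing that flow over labels gives $p$. Thus
$$\sum_b|y^{v,a}_{u,b}(s)|\le p_u(s).$$
Define $x_{u,b}:=y^{v,a}_{u,b}\,p_u^{-\gamma/2}$ on the component of $v$, and zero elsewhere. Let $Z^{v,a}(s):=\sum_{u,b}m_ux_{u,b}^2$. For all $s>0$,
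$$Z^{v,a}(s)\le\sum_um_u\Big(\sum_b|x_{u,b}|\Big)^2\le\sum_um_up_u^{2-\gamma}\le1.\tag{10}$$

**Choosing the source.** Let $t:=\sqrt\ell/\eta$. The matrix $X:=D^{1/2}(W\circ R)D^{1/2}/V$ has trace one, and $\operatorname{tr}((\Theta\circ R)X)\le3\eta$ by (1). By (Jensen),
$$e^{-3\sqrt\ell}\le\sum_v\frac{m_v}V\sum_um_u\sum_{a,b}f_{v,a}f_{u,b}R_{(v,a),(u,b)}^2\,y^{v,a}_{u,b}(t).$$
Fix $v$ for which the sum over $u,a,b$ is at least $e^{-3\sqrt\ell}$. By (9), $\sum_{a,b}f_{u,b}^2R_{(v,a),(u,b)}^4\le1$ for each $u$. Cauchy–Schwarz therefore gives
$$e^{-6\sqrt\ell}\le\Big(\sum_af_{v,a}^2Z^{v,a}(t)\Big)\Big(\sum_um_up_u(t)^\gamma\Big).$$
By Hölder's inequality, the last factor is at most $V^\alpha\le e^{\sqrt\ell}$. So some label $a$ has $Z^{v,a}(t)\ge e^{-7\sqrt\ell}$. We fix this source and drop the superscripts.

**The decay of $Z$.** For $i=(u,b)$, write $p_i:=p_u$ and $m_i:=m_u$. This lifted vector satisfies $Dp'=-\mathcal Lp$. Differentiating $Z=\sum_im_iy_i^2p_i^{-\gamma}$ gives $-Z'=\sum_{ij}E_{ij}$, where the sum runs over the label-extended edges and
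$$E_{ij}=(2-\gamma+\gamma e^{2\theta})x_i^2+(2-\gamma+\gamma e^{-2\theta})x_j^2-4R_{ij}x_ix_j\cosh(\gamma\theta),\qquad e^{2\theta}:=\frac{p_j}{p_i}.$$
With $\sigma:=\operatorname{sign}(x_ix_j)$, we show that
$$E_{ij}\ge\alpha(|x_i|-|x_j|)^2+4|x_ix_j|(1-\sigma R_{ij}).\tag{11}$$

Put $c:=\cosh(\gamma\theta)\ge1$. The left side of (11) minus the right side is at least
$$(1+\gamma e^{2\theta})x_i^2+(1+\gamma e^{-2\theta})x_j^2-2(2c-\alpha)|x_ix_j|.$$
Convexity of $\cosh^2$ gives $c^2\le\gamma\cosh^2\theta+\alpha$. Hence
$$(2c-\alpha)^2\le4(c^2-\alpha)+\alpha^2\le4\gamma\cosh^2\theta+\alpha^2=(1+\gamma e^{2\theta})(1+\gamma e^{-2\theta}).$$
The quadratic form is therefore nonnegative, which proves (11).

In particular, $Z$ is nonincreasing. By (10) and the choice of source, the average of $-Z'/Z$ over $[t/2,t]$ is at most $14\eta$. With probability at least $1/2$, a uniformly random $s$ in this interval satisfies
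$$-Z'(s)\le28\eta Z(s),\qquad Z(s)\ge e^{-7\sqrt\ell}.$$
Fix such an $s$, and write $x=x(s)$ and $Z=Z(s)$.

**Sampling.** Apply Lemma 10 to $x$ with $\beta:=9\sqrt\ell$, and call the resulting vector $z$. Since $\alpha\beta\ge1$, Lemma 10(a) and (11) give, for every edge $ij$,
$$\mathbb E(z_i-z_j)^2\le(|x_i|-|x_j|)^2+4\beta|x_ix_j|(1-\sigma R_{ij})\le\beta E_{ij}.$$
Thus $\mathbb E\,z^\top\mathcal Lz\le252\,\eta\sqrt\ell\,Z$. Distinct labels of one vertex have correlation zero, so Lemma 10(b) and (10) give
$$\mathbb E\sum_um_u\sum_{b\ne b'}|z_{u,b}z_{u,b'}|\le\frac1{\sinh\beta}\le3e^{-9\sqrt\ell}\le\frac Z2.\tag{12}$$

**Keeping one label per vertex.** Define
$$w_{u,b}:=\max\Big\{|z_{u,b}|-\max_{b'\ne b}|z_{u,b'}|,\ 0\Big\}.$$
Each vertex has at most one nonzero entry. If $\zeta_1\ge\zeta_2\ge\cdots$ are the magnitudes of $z$ at $u$, then
$$\sum_bw_{u,b}^2=(\zeta_1-\zeta_2)^2\ge\sum_b\zeta_b^2-\sum_{b\ne b'}\zeta_b\zeta_{b'},$$
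where the last sum, as in (12), is over ordered pairs. Hence $\mathbb E\sum_im_iw_i^2\ge Z/2$.

The map $z_{u,\cdot}\mapsto w_{u,\cdot}$ commutes with permutations of the labels. Each of its coordinates is $\sqrt2$-Lipschitz, and any two outputs differ in at most two coordinates. Thus $w^\top\mathcal Lw\le4z^\top\mathcal Lz$. Consequently,
$$Y:=\sum_im_iw_i^2-\frac{w^\top\mathcal Lw}{4032\,\eta\sqrt\ell}$$
has mean at least $Z/4$ and is at most $\sum_im_iz_i^2$. By Lemma 10(c), we obtain $Y>0$ after $e^{O(\sqrt{\log N})}$ samples in expectation.

The Cheeger sweep of $w$ now gives a nonempty set of conductance $O(\sqrt\eta\,\ell^{1/4})$ in the label-extended graph. This set contains at most one label of each vertex, so it is a labeling of some vertex set $S$. Every edge of the subgame that leaves $S$, or is violated inside $S$, contributes its own boundary edge to this set. Finally, its volume is at most twice the number of edges touching $S$. This proves the claim and the theorem. ∎
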